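\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Double-Estimation-Friendly Inference for High-Dimensional Measurement
Error Models with Unknown Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test the coefficient of a mismeasured covariate in a high-dimensional
partially linear model. The distribution of the sub-Gaussian measurement error is
unknown, including its variance, and there are no replicates or instruments. We
construct a double robust score in which the correction for measurement error is
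an integer, and we recover that integer from the data. The test is valid if either
the $Y$-model is linear with sparsity $o(\sqrt n/\log p)$, or the $X$-model has
independent noise and lies within a small fixed distance of a linear model with
sparsity $o(n/\log p)$. The other model may be both nonlinear and dense. Under a
non-normality condition, without which the coefficient need not be identified, the
statistic is asymptotically standard normal and has power against $n^{-1/2}$
alternatives in both cases. Lower bounds show that the order of neither sparsity
threshold can be improved.
\end{abstract}

\section{Introduction}
Exposures in medical and economic studies are often recorded once, with error,
together with a large number of controls. The usual corrections for this error
require its variance. Without a second measurement the variance has to be borrowed
from another study, and a wrong value invalidates tests and confidence regions.
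High-dimensional methods share this requirement. Belloni, Chernozhukov and Kaul
(2017) and Li, Li and Ma (2021) use known or estimable error moments, and Kim and
Song (2026) use repeated measurements.

A second difficulty is that the regressions on the controls may be misspecified.
Shah and B\"uhlmann (2023) call a test double-estimation-friendly (DEF) if it is
valid when either the model for the response $Y$ or the model for the covariate
$X$ is correct. For an exactly observed $X$, Bradic, Chernozhukov, Newey and Zhu
(2019), Wang and Shah (2024) and Liu, Wang and Wang (2024) show that one
sufficiently sparse nuisance function is enough for root-$n$ inference. The last
paper requires sparsity $o(\sqrt n/\log p)$ of one function, without knowing which,
and leaves the other arbitrary.

Cui, Guo, Yang and Zhang (2024) obtained the DEF property under measurement error
of known variance. Their main result (Theorem 3, with local power in Theorem 4)
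allows one model to be nonlinear, provided that the best linear approximations of
\emph{both} models have sparsity $o(\sqrt n/\log p)$. Their Theorem 5 treats one
dense coefficient vector when both models are linear, and they leave the power in
that case open.

In fixed dimension it is classical that non-normality of $X$ can replace knowledge
of the error variance (Geary, 1942; Reiers{\o}l, 1950; Spiegelman, 1979; Bickel and
Ritov, 1987). Erickson and Whited (2002) use higher moments, Nghiem, Byrd and
Potgieter (2020) and Ben-Moshe (2021) use characteristic functions, and Boot and
Juodis (2023) address the failure of moment estimators at a zero slope.
Non-normality also reduces sensitivity to nuisance estimates. For an exactly
observed treatment with independent non-normal noise, Mackey, Syrgkanis and Zadik
(2018) and Jin, Mackey and Syrgkanis (2025) construct scores whose bias is of
higher order in the nuisance error.

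This paper removes the known variance from the main theorem of Cui et al.\ (2024)
and weakens its sparsity conditions. There are three contributions.

First, we give a DEF test that uses no information on the error distribution
beyond a tail condition. A transformation of the residual of the observed
covariate turns the bias correction into the number of zeros of the error's moment
generating function in a disc. Whenever this integer matters to the test, it can be
estimated exactly with probability tending to one.

Second, one statistic covers a sparse linear $Y$-model with an arbitrary
$X$-model, and an $X$-model of sparsity $o(n/\log p)$ with an arbitrary $Y$-model.
In the latter case the $X$-model may itself be wrong by a small amount that does
not vanish with $n$. We derive the local power in both cases, including when the
other model is dense.

Third, we prove that $\sqrt n/\log p$ for the $Y$-model and $n/\log p$ for the
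$X$-model are the correct orders, even if the error distribution is known.

These gains have a price. Power requires non-normality, although the level does not
(Theorem \ref{thm3}). When validity rests on the $X$-model, its noise must be
independent of the controls. We also take the controls to be jointly sub-Gaussian.
For normal data with a known error variance, our test does not replace that of Cui
et al.\ (2024).

Section \ref{sec2} derives the moment condition, the test and its limiting
distribution. Section \ref{sec3} contains the lower bounds, and Section \ref{sec4}
a short discussion. All proofs are in the Appendix.

We use the following notation. For a random variable $G$, $\|G\|_{L^q}$ is its
$L^q$ norm, $\|G\|_{\psi_2}=\inf\{t>0:\E e^{G^2/t^2}\le2\}$, and
$M_G(z)=\E e^{zG}$ for $z\in\mathbb C$. The function $M_G$ is entire when $G$ is
sub-Gaussian. Vector norms are written $\|\cdot\|_q$. For a positively oriented
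circle $\Gamma$ centered at zero,
$\oint F=(2\pi\mathrm i)^{-1}\int_\Gamma F(z)\,dz$. All such integrals below are
real, by conjugate symmetry. Finally, $\Phi$ is the standard normal distribution
function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\section{Test Statistics Construction}\label{sec2}
We observe $3n$ independent copies of $(Y,W,\bZ)$, with $\bZ\in\mathbb R^p$ and
\begin{equation}\label{model}
Y\text{-model: } Y=X\beta+g(\bZ)+\varepsilon,\qquad
X\text{-model: } X=f(\bZ)+\eta,\qquad W=X+U.
\end{equation}
Here $\E(\eta\mid\bZ)=0$, $\E\varepsilon=\E U=0$, and $\varepsilon$, $U$ and
$(X,\bZ)$ are mutually independent. The vector $\bZ$ may contain an intercept. The
hypotheses are $H_0:\beta=\beta^*$ and $H_1:\beta\ne\beta^*$. We require one of the
following models to hold, and do not need to know which.
\begin{itemize}
\item[(a)] $g(\bZ)=\bZ^\top\gamma_0$ with $\|\gamma_0\|_0\le s_\gamma$. No form is
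imposed on $f$, and $\eta$ may depend on $\bZ$.
\item[(b)] $\eta$ is independent of $\bZ$, and
$\|f(\bZ)-\bZ^\top\theta_0\|_{L^2}\le\delta_0$ for some $\theta_0$ with
$\|\theta_0\|_0\le s_\theta$. No form is imposed on $g$.
\end{itemize}
We take $s_\gamma,s_\theta\ge1$. The constant $\delta_0\in(0,1]$ is chosen in Lemma
\ref{lem2}. It depends only on the constants $K$ and $r$ introduced below.

To derive the moment condition, fix $\theta$ and put
\[
V=Y-W\beta^*,\qquad \tX=X-\bZ^\top\theta,\qquad S=W-\bZ^\top\theta=\tX+U.
\]
Cui et al.\ (2024) use
$\E\{S(V-\bZ^\top\gamma)\}+\operatorname{Var}(U)\beta^*=0$. We replace $S$ by a
function of $S$. Let $\Gamma$ be a circle on which $M_S=M_{\tX}M_U$ has no zero. Let
$N_X$, $N_U$ and $N_S=N_X+N_U$ count the zeros of $M_{\tX}$, $M_U$ and $M_S$ inside
$\Gamma$, with multiplicity. Define
\[
h(t)=\oint \frac{e^{zt}}{M_S(z)} .
\]
Fubini's theorem, independence and the argument principle give
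\begin{equation}\label{id1}
\E\{Uh(S)\}=\oint\frac{M_U'}{M_U}=N_U,\qquad
\E\{\tX h(S)\}=\oint\frac{M_{\tX}'}{M_{\tX}}=N_X,\qquad
\E\{\varepsilon h(S)\}=0 .
\end{equation}
Suppose also that $\eta$ is independent of $\bZ$, and that $M_\Delta$ has no zero on
or inside $\Gamma$, where $\Delta=f(\bZ)-\bZ^\top\theta$. Then
$M_S=M_\Delta M_\eta M_U$, and Cauchy's theorem gives
\begin{equation}\label{id2}
\E\{h(S)\mid\bZ\}=\oint\frac{e^{z\Delta}}{M_\Delta(z)}=0 .
\end{equation}
Under $H_0$ we have $V=g(\bZ)+\varepsilon-U\beta^*$. Therefore
\begin{equation}\label{moment}
\E\{h(S)(V-\bZ^\top\gamma)\}+N_U\beta^*=0
\end{equation}
holds in two situations. Under (a) it holds for $\gamma=\gamma_0$ and every
$\theta$. Under (b) it holds for every $\gamma$ and every $\theta$ for which
$\Delta$ is small enough. The unknown variance has been replaced by the integer
$N_U$.

\begin{remark}\rm
Identity \eqref{id2} rests on the classical fact that zeros of a Laplace transform
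give exponential solutions of the homogeneous convolution equation (Schwartz,
1947). It is an exact counterpart of the higher-order orthogonality in Mackey et
al.\ (2018) and Jin et al.\ (2025), and we claim no novelty for it. The point of
\eqref{moment} is that the same function makes the measurement error correction an
integer, and that by \eqref{id1} it does so even when the $X$-model is entirely
wrong.
\end{remark}

\subsection{High-Dimensional Procedure}
Split the sample into folds $I_1,I_2,I_3$ of size $n$, and let $P_l$ denote the
average over $I_l$. Choose a radius $r>0$ and a slowly increasing integer $J=J_n$.
Put $\lambda_0=\{\log(np)/n\}^{1/2}$. Ties below are broken by any fixed measurable
rule that uses only the inputs of the step.

\emph{Step 1: residuals.} For $\lambda\in\{2^jJ\lambda_0:j=1,\dots,J\}$, let
$\hat\theta_\lambda$ minimize
$\frac12P_1(W-\bZ^\top\theta)^2+\lambda\|\theta\|_1$. Let $\lambda_\theta$ be the
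grid point that minimizes $\lambda\|\hat\theta_\lambda\|_1$, and set
\[
\hat\theta=\hat\theta_{\lambda_\theta},\qquad
\lambda_\pi=J^{1/3}\lambda_\theta,\qquad \lambda_\gamma=J^{2/3}\lambda_\theta .
\]
Let $\hat\gamma$ minimize
$\frac12P_1(V-\bZ^\top\gamma)^2+\lambda_\gamma\|\gamma\|_1$. From now on $S$, $\tX$
and $\Delta$ are evaluated at $\theta=\hat\theta$, and
\[
R=V-\bZ^\top\hat\gamma,\qquad \tY=R+\beta^*S .
\]

\emph{Step 2: the contour.} Put $\hat M_l(z)=P_le^{zS}$. Let $\Gamma$ be the circle
whose radius $\rho\in[r,2r]$ maximizes $\min_{|z|=\rho}|\hat M_2(z)|$. For a
variable $G$, define
\[
\hat h(t)=\oint\frac{e^{zt}}{\hat M_3(z)},\qquad
\hat\mu_G(z)=\frac{P_3(Ge^{zS})}{\hat M_3(z)},\qquad
\hat N=\oint\frac{\hat M_3'}{\hat M_3}.
\]

\emph{Step 3: decorrelation.} Put $\hat u=\oint P_2(\bZ e^{zS})/\hat M_2(z)$ and
$q=\bZ^\top\hat\pi$, where
\begin{equation}\label{pi}
\hat\pi\in\arg\min_\pi\Big\{\tfrac12P_3(\bZ^\top\pi)^2-\hat u^\top\pi
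+\lambda_\pi\|\pi\|_1\Big\}.
\end{equation}

\emph{Step 4: the integer.} Put $\hat A=\oint\hat\mu_{\tY}$ and
$\hat B=-\oint z(\hat\mu_{\tY^2}-\hat\mu_{\tY}^2)$. These estimate $\beta N_X$ and
$\beta^2N_X$. Let $\hat N_X$ minimize $|\hat A^2-j\hat B|$ over
$j\in\{1,\dots,\hat N\}$, and put $\hat N_U=\hat N-\hat N_X$.

The test statistic is
\begin{equation}\label{stat}
T_{DF}=\frac{\sqrt n(\hat\psi+\hat N_U\beta^*)}{\hat\sigma},\qquad
\hat\psi=P_3[R\{\hat h(S)-q\}],
\end{equation}
where
\[
\hat\sigma^2=P_3\hat\xi^2,\qquad
\hat\xi=\oint\frac{e^{zS}\{R-\hat\mu_R(z)\}}{\hat M_3(z)}-qR .
\]
We set $T_{DF}=0$ if $\hat M_2\hat M_3$ vanishes somewhere on $\Gamma$, if
\eqref{pi} has no solution, or if $\hat N=0$. A ratio $a/0$ is read as $\pm\infty$
if $a\ne0$ and as $0$ otherwise.

\begin{remark}\rm
In \eqref{pi} the Gram matrix and the target $\hat u$ come from different folds, as
in Bradic et al.\ (2019) and Wang and Shah (2024). This keeps $q$ independent of the
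measurement errors in $I_3$, which enter both $R$ and $S$. Step 4 uses second
derivatives of a log transform, as Ben-Moshe (2021) does for identification. The
choice of $\lambda_\theta$ is a pigeonhole device of the kind used in regularity
lemmas. Together with the separation of the three penalties, it prevents Step 3 from
removing the signal when the $X$-model is dense.
\end{remark}

\subsection{Asymptotic Properties}
The distribution of the data, $p$, $\beta$ and $\beta^*$ may depend on $n$ unless
they are called fixed. Our limits are thus uniform over the distributions that
satisfy the conditions. The constants $K\ge1$ and $r$ are fixed.
\begin{itemize}
\item[(C1)] Each of $\|X\|_{\psi_2}$, $\|U\|_{\psi_2}$, $\|\varepsilon\|_{L^8}$,
$\|g(\bZ)\|_{L^8}$, $|\beta|$ and $|\beta^*|$ is at most $K$, and
$\E\varepsilon^2\ge1/K$. For all $v$, $\|\bZ^\top v\|_{\psi_2}\le K\|v\|_2$. The
matrix $\Sigma=\E\bZ\bZ^\top$ has $\lambda_{\min}(\Sigma)\ge1/K$, and
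$\log p\le K\sqrt n$.
\item[(C2)] $J\to\infty$. With $\omega=J^22^J\lambda_0$, we have
$\sqrt n\,s_\gamma\omega^2\to0$ under (a), and $s_\theta\omega^2\to0$ under (b).
\item[(C3)] For every $\theta$ with $\E(X-\bZ^\top\theta)^2\le\E X^2+1$, the function
$M_{X-\bZ^\top\theta}$ has a zero in $\{|z|<r\}$.
\end{itemize}
Given any sequences
\[
s_\gamma=o\{\sqrt n/\log(np)\},\qquad s_\theta=o\{n/\log(np)\},
\]
one slowly increasing $J$ satisfies both parts of (C2). The universal choice
$J=\lceil\log\log\log n\rceil$ costs a factor $O\{(\log\log n)^2\}$ in these bounds.

Condition (C3) quantifies non-normality. Suppose that $\|G\|_{\psi_2}\le K'$ and that
$M_G$ has no zero in $\{|z|<r\}$. Then $\log M_G$ is holomorphic there, vanishes at
zero, and has real part at most $\log2+K'^2r^2/4$. The Borel--Carath\'eodory bound
for Taylor coefficients shows that the $m$th cumulant of $G$ is at most
$2\,m!\,(\log2+K'^2r^2/4)r^{-m}$ in absolute value. For $m\ge3$ this tends to zero as
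$r\to\infty$. Hence (C3) holds for large $r$ if each residual in it has a cumulant,
of order between $3$ and a fixed number, that is bounded away from zero. It also
holds for large $r$, whatever $f$ is, if $\eta$ is independent of $\bZ$ and has any
fixed non-normal sub-Gaussian law, because $M_\eta$ is then a factor of
$M_{X-\bZ^\top\theta}$. Skewness is not needed, and $U$ may be normal or not.

\begin{theorem}\label{thm1}
Assume (C1)--(C3) and let $\beta^*$ be fixed. If model (a) or model (b) holds, then
$T_{DF}\stackrel{d}{\longrightarrow}N(0,1)$ under $H_0$.
\end{theorem}

Theorem \ref{thm1} needs neither the variance of $U$ nor a sparse approximation to
the misspecified model. The next result gives the power under the same conditions.
Both theorems include $\beta^*=0$.

\begin{theorem}\label{thm2}
Assume (C1)--(C3), and model (a) or model (b).
\begin{itemize}
\item[(i)] Let $\beta^*$ be fixed and $\beta=\beta^*+c_n/\sqrt n$ with $c_n$
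bounded. Put $\tau_n=N_X/\sigma_n$, with $\sigma_n$ defined in \eqref{sig}. Then
$T_{DF}-c_n\tau_n\stackrel{d}{\longrightarrow}N(0,1)$ and
\[
\Pr(|T_{DF}|>z_\alpha)
=\E\{\Phi(c_n\tau_n-z_\alpha)+\Phi(-c_n\tau_n-z_\alpha)\}+o(1).
\]
With probability tending to one, $\tau_n$ lies between two positive constants that
depend only on $K$ and $r$.
\item[(ii)] If one of $\beta$ and $\beta^*$ is fixed and
$\sqrt n|\beta-\beta^*|\to\infty$, then $\Pr(|T_{DF}|>z_\alpha)\to1$.
\end{itemize}
\end{theorem}

An analyst may doubt (C3), or may have chosen $r$ too small. The level can be
protected by trying every possible value of the integer. Define
\[
T_{\min}=\min_{k\in\{0,\dots,\hat N\}}\sqrt n\,|\hat\psi+k\beta^*|/\hat\sigma ,
\]
with the same conventions as for $T_{DF}$.

\begin{theorem}\label{thm3}
Assume only (C1), (C2), and model (a) or model (b). For every sequence $\beta^*$,
$\limsup_n\Pr(T_{\min}>z_\alpha)\le\alpha$ under $H_0$. In the setting of Theorem
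\ref{thm2}(i), $\Pr(T_{\min}=|T_{DF}|)\to1$.
\end{theorem}

This protection therefore costs no local power, although Theorem \ref{thm2}(ii) is
not claimed for $T_{\min}$. Write $T_{DF}(b)$ and $T_{\min}(b)$ for the statistics
computed with $\beta^*=b$. Inverting them gives the following immediate consequence
of Theorems \ref{thm1}--\ref{thm3}.

\begin{corollary}
Assume (C1), (C2), and model (a) or model (b). The region
$\{b:T_{\min}(b)\le z_\alpha\}$ has asymptotic coverage at least $1-\alpha$,
uniformly in $\beta$. If (C3) also holds and $\beta$ is fixed, the coverage of
$\{b:|T_{DF}(b)|\le z_\alpha\}$ tends to $1-\alpha$. With probability tending to one,
the latter region excludes any given $b_n\in[-K,K]$ with
$\sqrt n|b_n-\beta|\to\infty$.
\end{corollary}

\section{Sharpness of the Sparsity Conditions}\label{sec3}
The two requirements in (C2) differ by a factor $\sqrt n$. This difference belongs
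to the problem. Let $\mathcal P_a(s)$ and $\mathcal P_b(s)$ be the sets of models
that satisfy (C1), (C3) and $U\sim N(0,1)$, together with (a) for $s_\gamma=s$ and
(b) for $s_\theta=s$, respectively. A sequence of tests is \emph{valid} on such a set
if its largest rejection probability over the members with $\beta=\beta^*$ is at most
$\alpha+o(1)$.

\begin{theorem}\label{thm4}
Fix $\beta^*$, $r\ge4$ and a sufficiently large $K$. Suppose that $p\ge n^3$ and
$\log p\le K\sqrt n$. There are constants $c_1,C_1>0$, depending only on $\beta^*$,
with the following properties.
\begin{itemize}
\item[(i)] If $1\le s\le n/\log p$, every test valid on $\mathcal P_a(s)$ has power
at most $\alpha+o(1)$ at some member of $\mathcal P_a(s)$ with
$\beta=\beta^*-c_1s\log p/n$.
\item[(ii)] If $s\ge C_1n/\log p$, every test valid on $\mathcal P_b(s)$ has power at
most $\alpha+o(1)$ at some member of $\mathcal P_b(s)$ with $\beta=\beta^*+1$.
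\end{itemize}
\end{theorem}

By part (i), no valid test has the local power of Theorem \ref{thm2} throughout
model (a) unless $s_\gamma=o(\sqrt n/\log p)$. Its proof adapts the sparse
perturbation of Cai and Guo (2017) to a non-normal covariate. By part (ii), even
consistent testing is impossible in model (b) once $s_\theta$ is a large multiple of
$n/\log p$.

\begin{remark}\rm
Two other restrictions in Theorem \ref{thm2} cannot simply be dropped. In both
examples $f=g=0$ and $\bZ$ is independent of all other variables.

Let $X$, $U$ and $\varepsilon$ be centered normal with variances $1/\beta$,
$2-1/\beta$ and $3-\beta$. The law of the data is the same for all $\beta\in[1,2]$.
So a condition such as (C3) is needed for power (Reiers{\o}l, 1950).

Next let $\zeta_1,\zeta_2$ be independent random signs and $\varepsilon\sim N(0,1)$.
Compare $(X,U,\beta)=(\zeta_1,\zeta_2,b)$ with $(\zeta_1+\zeta_2,0,b/2)$. The two laws
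of $(Y,W)$ differ only on $\{W=0\}$, and their $\chi^2$ divergence is
$\{\cosh(b^2)-1\}/2$. They cannot be distinguished if $b=o(n^{-1/4})$. So no valid
test satisfies Theorem \ref{thm2}(ii) for all sequences in which both $\beta$ and
$\beta^*$ tend to zero.
\end{remark}

\section{Discussion}\label{sec4}
For a non-normal covariate, DEF inference needs no knowledge of the measurement error
variance, and the sparsity thresholds of the two models have orders
$\sqrt n/\log p$ and $n/\log p$. Our results are asymptotic, and we report no
numerical study. The test is not claimed to be efficient. Its variance can be large,
and $\delta_0$ small, when the covariate is nearly normal and $r$ must be large. It
remains open how to choose the contour optimally, and how far the independence of
$\eta$ and $\bZ$ in model (b) can be relaxed.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
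Belloni, A., Chernozhukov, V. and Kaul, A. (2017). Confidence bands for coefficients
in high dimensional linear models with error-in-variables. arXiv:1703.00469.

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all
variables. \emph{Econometric Theory} 37.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables
model. \emph{Ann. Statist.} 15.

Boot, T. and Juodis, A. (2023). Uniform inference in linear error-in-variables models:
divide-and-conquer. arXiv:2301.04439.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric
learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear
regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Cui, S., Guo, X., Yang, S. and Zhang, Z. (2024). Double-estimation-friendly inference
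for high-dimensional measurement error models with non-sparse adaptability.
arXiv:2409.16463.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds
for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Erickson, T. and Whited, T. M. (2002). Two-step GMM estimation of the
errors-in-variables model using high-order moments. \emph{Econometric Theory} 18.

Geary, R. C. (1942). Inherent relations between random variables. \emph{Proc. Roy.
Irish Acad. A} 47.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of
noise on structure-agnostic estimation. arXiv:2507.02275.

Kim, G. and Song, S. (2026). Double machine learning with mismeasured high-dimensional
controls. arXiv:2408.14671.

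Li, M., Li, R. and Ma, Y. (2021). Inference in high dimensional linear measurement
error models. \emph{J. Multivariate Anal.} 184.

Liu, L., Wang, X. and Wang, Y. (2024). Root-$n$ consistent semiparametric learning with
high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and
limitations. \emph{ICML}.

Nghiem, L. H., Byrd, M. C. and Potgieter, C. J. (2020). Estimation in linear
errors-in-variables models with unknown error distribution. \emph{Biometrika} 107.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which
are subject to error. \emph{Econometrica} 18.

Schwartz, L. (1947). Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques.
\emph{Ann. of Math.} 48.

Shah, R. D. and B\"uhlmann, P. (2023). Double-estimation-friendly inference for
high-dimensional misspecified models. \emph{Statist. Sci.} 38.

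Spiegelman, C. (1979). On estimating the slope of a straight line when both variables
are subject to error. \emph{Ann. Statist.} 7.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a
sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for
estimation of average treatment effects with high-dimensional confounders.
\emph{Ann. Statist.} 52.
\par\endgroup

\section*{Appendix}
Put $d=\beta-\beta^*$, $\tilde\varepsilon=\varepsilon-\beta^*U$,
$\hat\Sigma_l=P_l\bZ\bZ^\top$ and $\|v\|_{(l)}^2=v^\top\hat\Sigma_lv$. Let $\cF$ be the
$\sigma$-field generated by the first two folds. The operator $P_0$ is the mean over a
new observation, with $\hat\theta$, $\hat\gamma$ and $\Gamma$ held fixed. Moment
generating functions and norms of fitted variables are understood in the same way.
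The positive constants $c$ and $C$ depend only on $K$ and $r$, and may change from
line to line. We write ``whp'' for ``with probability tending to one''. Objects that
are defined only on an event holding whp are given arbitrary values elsewhere.

Lemmas \ref{lem1}--\ref{lem6} assume (C1), (C2), and (a) or (b). They use (C3) only
where stated. Note that
\[
J\lambda_0\le\lambda_\theta\le\lambda_\pi\le\lambda_\gamma\le\omega\to0 ,
\]
so every $O_p(\lambda_0)$ term is $o_p(\lambda_\theta)$.

\subsection*{Proof of Theorem \ref{thm1}}
We begin with six lemmas, which also serve for Theorems \ref{thm2} and \ref{thm3}.

\begin{lemma}\label{lem1}
(i) For a real or complex function $G$ of one observation,
$\E\|(P_l-P_0)(\bZ G)\|_\infty\le C\lambda_0\|G\|_{L^4}$.

(ii) Put $[v]=\|v\|_2+J\lambda_0\|v\|_1$. Whp,
$\max_{i,j}|Z_{ij}|\le C\sqrt n\lambda_0$ and, for all $v,w$ and $l=1,2,3$,
\begin{equation}\label{dev}
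|v^\top(\hat\Sigma_l-\Sigma)w|\le CJ^{-1}[v][w],\qquad
[v]\le C(\|v\|_{(l)}+J\lambda_0\|v\|_1).
\end{equation}
\end{lemma}
\begin{proof}
(i) We may take $G$ real. Symmetrization, the maximal inequality for Rademacher sums
and the Cauchy--Schwarz inequality bound the expectation by
\[
C\lambda_0\,\E\max_j(P_lZ_j^2G^2)^{1/2}
\le C\lambda_0\big(\E\max_jP_lZ_j^4\big)^{1/4}\|G\|_{L^4}.
\]
For $t>0$ put $H=Z_j^4\,1\{Z_j^4\le nt\}$ and $a=(2K^2\sqrt{nt})^{-1}$. Then
$aH\le Z_j^2/(2K^2)$, so $\E e^{aH}\le1+a\E(He^{aH})\le e^{aC'}$ with $C'=C'(K)$. For
$t\ge2C'$, a union bound and Markov's inequality give
\[
\Pr\big(\max_jP_lZ_j^4>t\big)
\le p\big\{2ne^{-\sqrt{nt}/K^2}+e^{-an(t-C')}\big\}\le3np\,e^{-\sqrt{nt}/(4K^2)} .
\]
Since $\log(3np)\le C\sqrt n$, this is at most $e^{-\sqrt t/(8K^2)}$ for $t\ge C$.
Hence $\E\max_jP_lZ_j^4\le C$.

(ii) The bound on the entries is a union bound. Let
$k=\lceil(J\lambda_0)^{-2}\rceil$. The supremum of $|v^\top(\hat\Sigma_l-\Sigma)w|$ over
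$k$-sparse unit vectors is at most twice the maximum over $1/4$-nets on each support.
There are at most $(9p)^{2k}$ pairs of net points, and $k\lambda_0^2\to0$. By
Bernstein's inequality the supremum is whp at most $C\sqrt k\lambda_0\le C/J$.

Order the coordinates of any $v$ by decreasing magnitude and cut them into blocks of
size $k$. The Euclidean norms of the blocks sum to at most
$\|v\|_2+\|v\|_1/\sqrt k\le[v]$. This proves the first inequality in \eqref{dev}. The
second follows for large $J$ from $\|v\|_2^2/K\le\|v\|_{(l)}^2+C[v]^2/J$.
\end{proof}

\begin{lemma}\label{lem2}
For a suitable $\delta_0=\delta_0(K,r)$, the following hold whp.
\begin{itemize}
\item[(i)] $\lambda_\theta\|\hat\theta\|_1\le C/J$, $[\hat\theta]+[\hat\gamma]\le C$ and
$P_0\tX^2\le\E X^2+1$.
\item[(ii)] Under (b), $|M_\Delta(z)-1|\le1/2$ for $|z|\le2r$.
\item[(iii)] Under (a), with $w=\hat\gamma-\gamma_0-d\hat\theta$,
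\[
\|w\|_2^2+\lambda_\gamma\|\hat\gamma-\gamma_0\|_1\le C(s_\gamma\omega^2+|d|J^{-1/3}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Chebyshev's inequality, $P_1W^2+P_1V^2\le C$ whp. Let
$F(\lambda)\in[0,P_1W^2/2]$ be the minimum of the objective that defines
$\hat\theta_\lambda$. Evaluating the objective for $\lambda/2$ at $\hat\theta_\lambda$
gives $F(\lambda)-F(\lambda/2)\ge\lambda\|\hat\theta_\lambda\|_1/2$. The sum over the
grid telescopes, so $J\lambda_\theta\|\hat\theta\|_1\le P_1W^2$.

Comparing each Lasso objective with its value at zero gives
$\|\hat\theta\|_{(1)}+\|\hat\gamma\|_{(1)}+\lambda_\gamma\|\hat\gamma\|_1\le C$. Now
\eqref{dev} bounds $[\hat\theta]$ and $[\hat\gamma]$. By expanding the square and using
Lemma \ref{lem1},
\begin{equation}\label{risk}
\sup_{[\theta]\le C}|(P_1-P_0)(W-\bZ^\top\theta)^2|=O_p(n^{-1/2}+J^{-1})=o_p(1).
\end{equation}
Since $P_1S^2\le P_1W^2$, we obtain $P_0S^2\le\E W^2+o_p(1)$. Subtracting $\E U^2$
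proves the last claim of (i).

(ii) We have $\|\theta_0\|_2\le\sqrt K(\|f(\bZ)\|_{L^2}+1)\le C$, and hence
$\lambda_\theta\|\theta_0\|_1\le C\omega\sqrt{s_\theta}\to0$. Combine
$P_1S^2\le P_1(W-\bZ^\top\theta_0)^2+2\lambda_\theta\|\theta_0\|_1$ with \eqref{risk},
and subtract $\E(\eta+U)^2$. This gives $P_0\Delta^2\le\delta_0^2+o_p(1)$. By Jensen's
inequality and (i), $\|\Delta\|_{\psi_2}\le C$, where $C$ does not involve $\delta_0$.
So whp, for $|z|\le2r$,
\[
|M_\Delta(z)-1|\le2r\|\Delta\|_{L^2}\|e^{2r|\Delta|}\|_{L^2}\le C\delta_0 .
\]
Take $\delta_0=\min\{1,1/(2C)\}$.

(iii) Write $V=\bZ^\top(\gamma_0+d\hat\theta)+\nu$, where
$\nu=dS+\varepsilon-\beta U$. The KKT condition gives
$\|P_1\bZ S\|_\infty\le\lambda_\theta$. Hence
$\|P_1\bZ\nu\|_\infty\le2K\lambda_\theta+O_p(\lambda_0)\le\lambda_\gamma/2$ whp. If
$\mathcal A$ is the support of $\gamma_0$, then
\[
\|\gamma_0+d\hat\theta\|_1-\|\hat\gamma\|_1
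\le2\|w_{\mathcal A}\|_1-\|w\|_1+2|d|\,\|\hat\theta\|_1 .
\]
Comparing the objective at $\hat\gamma$ and at $\gamma_0+d\hat\theta$ therefore yields
\[
\|w\|_{(1)}^2+\lambda_\gamma\|w\|_1
\le4\lambda_\gamma\sqrt{s_\gamma}\|w\|_2+4|d|\lambda_\gamma\|\hat\theta\|_1 .
\]
By \eqref{dev}, $\|w\|_2\le C(\|w\|_{(1)}+\lambda_\gamma\|w\|_1)$. As
$\omega\sqrt{s_\gamma}\to0$, the first term on the right is eventually at most half of
the left side plus $Cs_\gamma\omega^2$. By (i),
$\lambda_\gamma\|\hat\theta\|_1\le CJ^{-1/3}$. Thus the left side is at most
$C(s_\gamma\omega^2+|d|J^{-1/3})$, which tends to zero. The claim follows from the bound
on $\|w\|_2$ and from $\hat\gamma-\gamma_0=w+d\hat\theta$.
\end{proof}

On the event in Lemma \ref{lem2}(i), the $\psi_2$ norms of $S$ and $\tX$ and the $L^8$
norms of $R$ and $\tY$ are at most $C$. For $z\in\Gamma$, define
\[
\mu_G(z)=\frac{P_0(Ge^{zS})}{M_S(z)},\qquad
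\phi_G=\oint\frac{e^{zS}\{G-\mu_G(z)\}}{M_S(z)},\qquad u=P_0\{\bZ h(S)\}.
\]

\begin{lemma}\label{lem3}
Whp, $\min_\Gamma|M_S|\ge c$ and $\hat N=N_S\le C$. Under (C3), also $N_X\ge1$ whp.
Moreover,
\begin{equation}\label{uhat}
\|\hat u-u\|_\infty+\|P_3\{\bZ\hat h(S)\}-u\|_\infty=O_p(\lambda_0).
\end{equation}
Let $G$ be a function of one observation, possibly determined by the first fold, with
$\|G\|_{L^4}\le C$ whp. Then $|\phi_G|\le C(1+|G|)e^{2r|S|}$ whp,
$\sup_\Gamma|\hat\mu_G-\mu_G|=O_p(n^{-1/2})$, and
\begin{equation}\label{lin}
P_3\{G\hat h(S)\}=P_0\{Gh(S)\}+P_3\phi_G+O_p(n^{-1}),\qquad P_3\phi_G=O_p(n^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
By Cauchy's formula, the supremum of an entire function over $|z|\le2r$ is at most
three times its mean modulus on $|z|=3r$. Condition on the first fold. At each point of
the larger circle use a variance bound, or Lemma \ref{lem1}(i). For $l=2,3$ this gives
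\begin{equation}\label{unif}
\begin{split}
\sup_{|z|\le2r}|(P_l-P_0)(Ge^{zS})|&=O_p(n^{-1/2}),\\
\sup_{|z|\le2r}\|(P_l-P_0)(\bZ e^{zS})\|_\infty&=O_p(\lambda_0).
\end{split}
\end{equation}
The holomorphic functions $F$ on $\{|z|<3r\}$ with $F(0)=1$ and $|F|\le C$ form a
compact family, by Montel's theorem. On this family the functional
$\max_{\rho\in[r,2r]}\min_{|z|=\rho}|F(z)|$ is continuous. It is positive because $F$
has finitely many zeros in $\{|z|\le2r\}$. It is therefore at least some $2c>0$.

The family contains $M_S$ whp. So \eqref{unif} with $G=1$ and the choice of $\Gamma$
give $\min_\Gamma|M_S|\ge c$ whp. Rouch\'e's theorem gives $\hat N=N_S$, and
$N_S=\oint M_S'/M_S\le C$. Under (C3), Lemma \ref{lem2}(i) gives $N_X\ge1$.

Now $1/\hat M_l-1/M_S=O_p(n^{-1/2})$ uniformly on $\Gamma$, while $|\mu_G|$ and
$\|P_0\bZ e^{zS}\|_\infty$ are bounded there. With \eqref{unif}, this proves
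\eqref{uhat} and the bound on $\phi_G$. Finally,
\[
\hat\mu_G(z)-\mu_G(z)=P_3[\{G-\mu_G(z)\}e^{zS}]/\hat M_3(z),
\]
and the numerator is $O_p(n^{-1/2})$ uniformly on $\Gamma$. Replacing $\hat M_3$ by
$M_S$ costs $O_p(n^{-1})$. Integration over $\Gamma$ gives \eqref{lin}.
\end{proof}

\begin{lemma}\label{lem4}
Whp, \eqref{pi} has a solution, and
\[
P_3q^2\le C,\qquad\max_{i\in I_3}|q_i|\le C\sqrt n/J,\qquad
\|P_3[\bZ\{\hat h(S)-q\}]\|_\infty\le2\lambda_\pi .
\]
Moreover, $P_3(\tX q)=o_p(1)$ and $P_3[X\{\hat h(S)-q\}]=N_X+o_p(1)$. Under (b),
$\hat\pi=0$ whp.
\end{lemma}
\begin{proof}
Let $\pi_0=\Sigma^{-1}u$, which is $\cF$-measurable. The variable $\bZ^\top\pi_0$ is an
$L^2$ projection of $h(S)$, and $|h(S)|\le Ce^{2r|S|}$. Thus $\|\pi_0\|_2\le C$, and
$\|\pi_0\|_{(3)}\le C$ whp. By Lemma \ref{lem1}(i) and \eqref{uhat},
$\|\hat\Sigma_3\pi_0-\hat u\|_\infty\le\lambda_\pi/2$ whp. The objective in \eqref{pi} is
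then at least
\[
\tfrac12\|\pi-\pi_0\|_{(3)}^2-\tfrac12\|\pi_0\|_{(3)}^2+\tfrac12\lambda_\pi\|\pi\|_1 .
\]
It is coercive and vanishes at zero. So a minimizer exists, and
$\|\hat\pi\|_{(3)}+\lambda_\pi\|\hat\pi\|_1\le C$. Lemma \ref{lem1}(ii) gives the bound
on $\max|q_i|$ and $[\hat\pi]\le C$. The KKT condition
$\|\hat\Sigma_3\hat\pi-\hat u\|_\infty\le\lambda_\pi$ and \eqref{uhat} give the third
bound.

Since $\E\bZ X=\E\bZ W$, Lemma \ref{lem1} gives, whp,
\begin{align*}
|P_3(\tX q)|&=\big|\hat\pi^\top\{P_1\bZ S+(P_3\bZ X-P_1\bZ W)
-(\hat\Sigma_3-\hat\Sigma_1)\hat\theta\}\big|\\
&\le2\lambda_\theta\|\hat\pi\|_1+CJ^{-1}[\hat\pi][\hat\theta]\le CJ^{-1/3}.
\end{align*}
Also
$|\hat\theta^\top P_3[\bZ\{\hat h(S)-q\}]|\le2\lambda_\pi\|\hat\theta\|_1\le CJ^{-2/3}$.
By \eqref{id1} and \eqref{lin}, $P_3\{\tX\hat h(S)\}=N_X+o_p(1)$. Writing
$X=\tX+\bZ^\top\hat\theta$ proves the claim about $P_3[X\{\hat h(S)-q\}]$.

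Under (b), Lemma \ref{lem2}(ii) and \eqref{id2} give $u=0$. Then
$\|\hat u\|_\infty<\lambda_\pi$ whp, and zero is the only minimizer.
\end{proof}

\begin{lemma}\label{lem5}
$\hat A=\beta N_X+o_p(1)$ and $\hat B=\beta^2N_X+o_p(1)$. If (C3) holds and
$\liminf|\beta|>0$, then $\hat N_X=N_X$ and $\hat N_U=N_U$ whp.
\end{lemma}
\begin{proof}
By Lemma \ref{lem3} we may replace $\hat\mu$ by $\mu$ in $\hat A$ and $\hat B$.

Under (a), $\tY=\beta\tX+\varepsilon-\bZ^\top w$, and $\|\bZ^\top w\|_{L^8}=o_p(1)$ by
Lemma \ref{lem2}(iii). Put $L=M_{\tX}'/M_{\tX}$. Independence and H\"older's inequality
give, uniformly on $\Gamma$,
\[
\mu_{\tY}=\beta L+o_p(1),\qquad
\mu_{\tY^2}-\mu_{\tY}^2=\beta^2L'+\E\varepsilon^2+o_p(1).
\]

Under (b), $\tY=\beta\eta+\varepsilon+G$, where $G$ is a function of $\bZ$, and
$S=\eta+U+\Delta$. Put $L=M_\eta'/M_\eta$ and
$a_j(z)=P_0(G^je^{z\Delta})/M_\Delta(z)$. By independence,
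\[
\mu_{\tY}=\beta L+a_1,\qquad
\mu_{\tY^2}-\mu_{\tY}^2=\beta^2L'+\E\varepsilon^2+a_2-a_1^2 .
\]
By Lemma \ref{lem2}(ii), $a_1$ and $a_2$ are holomorphic on and inside $\Gamma$, and
$M_\eta$ has the same zeros there as $M_{\tX}$.

In both cases $\oint L=N_X$, and $-\oint zL'=\oint L$ by integration by parts. This
proves the two limits. Hence $\hat A^2-j\hat B=\beta^2N_X(N_X-j)+o_p(1)$, uniformly over
$1\le j\le\hat N\le C$. The last claim follows because $1\le N_X\le\hat N$ whp.
\end{proof}

We now define the leading term of the statistic. Under (a), let
$\xi=\phi_{\tilde\varepsilon}-q\tilde\varepsilon$, and let $\cG$ be generated by $\cF$
and $(X_i,\bZ_i)_{i\in I_3}$. Under (b), let $\xi=\phi_R$ and $\cG=\cF$. If both models
hold, either definition may be used. Put
\begin{equation}\label{sig}
\sigma_n^2=\frac1n\sum_{i\in I_3}\E(\xi_i^2\mid\cG).
\end{equation}

\begin{lemma}\label{lem6}
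We have $\sigma_n\le C$ whp, $\sqrt nP_3\xi=O_p(1)$, and
\begin{align}
\hat\psi+N_U\beta^*&=dN_X+P_3\xi+o_p(n^{-1/2}+|d|),\label{exp}\\
\hat\sigma&=\sigma_n+o_p(1+\sqrt n|d|).\label{var}
\end{align}
Moreover, $\Pr(N_S\ge1,\ \sigma_n<c)\to0$ and
\begin{equation}\label{clt}
1\{N_S\ge1\}\sup_t\big|\Pr(\sqrt nP_3\xi\le t\sigma_n\mid\cG)-\Phi(t)\big|=o_p(1).
\end{equation}
\end{lemma}
\begin{proof}
Under (b) we work on the event $\hat\pi=0$ and read $q$ as zero.

\emph{The expansion.} Under (a),
$R=\tilde\varepsilon+dX-\bZ^\top(\hat\gamma-\gamma_0)$. By \eqref{id1} and \eqref{lin},
the first term contributes $-\beta^*N_U+P_3\xi+O_p(n^{-1})$ to $\hat\psi$. By Lemma
\ref{lem4}, the second contributes $d\{N_X+o_p(1)\}$. By Lemmas \ref{lem2}(iii) and
\ref{lem4}, the contribution of the third is whp at most
\[
2\lambda_\pi\|\hat\gamma-\gamma_0\|_1\le C(s_\gamma\omega^2+|d|J^{-1/3})
=o(n^{-1/2}+|d|)
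\]
in absolute value. Under (b), $R$ is $\tilde\varepsilon+d\tX$ plus a function of $\bZ$.
So \eqref{id1} and \eqref{id2} give $P_0\{Rh(S)\}=-\beta^*N_U+dN_X$, and \eqref{lin}
applies with $G=R$. This proves \eqref{exp}.

\emph{Conditional moments.} Given $\cG$, the $q_i$ are fixed and the $\xi_i$ are
independent. Under (b) they are centered, by the definition of $\mu_R$. Under (a),
$\mu_{\tilde\varepsilon}=-\beta^*M_U'/M_U$, and so
\[
\E\{(\tilde\varepsilon_i-\mu_{\tilde\varepsilon})e^{zS_i}\mid\cG\}
=e^{z\tX_i}(-\beta^*M_U'-\mu_{\tilde\varepsilon}M_U)=0,\qquad z\in\Gamma .
\]
As $\E(q_i\tilde\varepsilon_i\mid\cG)=0$, the $\xi_i$ are again centered. The bounds on
$\phi_G$ and $q$ in Lemmas \ref{lem3} and \ref{lem4}, with Chebyshev's inequality, give
$\sigma_n\le C$ whp. Hence $\sqrt nP_3\xi=O_p(1)$. The same bounds give
\[
\ell_n:=n^{-3/2}\sum_{i\in I_3}\E(|\xi_i|^3\mid\cG)
\le O_p(n^{-1/2})+Cn^{-1/2}\max_i|q_i|\,P_3q^2=o_p(1).
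\]

\emph{The lower bound on the variance.} In both cases $\xi$ is
$\varepsilon\{h(S)-q\}$ plus a term that does not involve $\varepsilon$. By the
independence of $\varepsilon$ and the Cauchy--Schwarz inequality,
\[
K\sigma_n^2\ge P_3\E[\{h(S)-q\}^2\mid\cG]
\ge\frac{(P_3\E[S\{h(S)-q\}\mid\cG])^2}{P_3\E(S^2\mid\cG)} .
\]
The denominator is at most $C$ whp. By \eqref{id1} and Chebyshev's inequality,
$P_3\E\{Sh(S)\mid\cG\}=N_S+o_p(1)$. Under (a),
$P_3\E(Sq\mid\cG)=P_3(\tX q)=o_p(1)$, and under (b) this term is zero. Hence
$\Pr(N_S\ge1,\sigma_n<c)\to0$. The Berry--Esseen inequality bounds the supremum in
\eqref{clt} by $C\ell_n/\sigma_n^3$, which proves \eqref{clt}.

\emph{The variance estimator.} Independent centered variables satisfy
$\E|\sum_iG_i|^{3/2}\le2\sum_i\E|G_i|^{3/2}$ (von Bahr and Esseen, 1965). Thus
$\E(|P_3\xi^2-\sigma_n^2|^{3/2}\mid\cG)\le C\ell_n$, and
$P_3\xi^2=\sigma_n^2+o_p(1)$. It remains to compare $\hat\xi$ with $\xi$.

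Under (b), Lemma \ref{lem3} and \eqref{unif} give
$|\hat\xi_i-\xi_i|\le O_p(n^{-1/2})(1+|R_i|)e^{2r|S_i|}$, with a factor common to all
$i$. Under (a), put $D_n=\max_{i\in I_3}|R_i-\tilde\varepsilon_i|$. By Lemmas
\ref{lem1}(ii) and \ref{lem2}(iii), whp,
\begin{align*}
D_n&\le|d|\max_i|X_i|+C\sqrt n\lambda_0\|\hat\gamma-\gamma_0\|_1\\
&\le C|d|\sqrt{\log n}+CJ^{-1}\sqrt n(s_\gamma\omega^2+|d|)=o(1+\sqrt n|d|).
\end{align*}
Also $\sup_\Gamma|\hat\mu_R-\hat\mu_{\tilde\varepsilon}|\le CD_nP_3e^{2r|S|}$ whp.
Therefore
\[
|\hat\xi_i-\xi_i|\le O_p(D_n+n^{-1/2})
\{(1+|\tilde\varepsilon_i|)e^{2r|S_i|}+|q_i|\}.
\]
In both cases $\{P_3(\hat\xi-\xi)^2\}^{1/2}=o_p(1+\sqrt n|d|)$. The triangle inequality
gives \eqref{var}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
By Lemma \ref{lem3}, $\hat N=N_S\ge N_X\ge1$ whp. Also $\hat N_U\beta^*=N_U\beta^*$ whp.
This is trivial if $\beta^*=0$, and otherwise follows from Lemma \ref{lem5}. Lemma
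\ref{lem6} with $d=0$ gives $T_{DF}=\sqrt nP_3\xi/\sigma_n+o_p(1)$, and \eqref{clt}
completes the proof.\qed

\subsection*{Proof of Theorem \ref{thm2}}
(i) Since $\beta\to\beta^*$, we again have $\hat N_U\beta^*=N_U\beta^*$ whp. Lemma
\ref{lem6} gives
\[
T_{DF}=\sqrt nP_3\xi/\sigma_n+c_n\tau_n+o_p(1).
\]
The variable $\tau_n$ is $\cG$-measurable, so \eqref{clt} yields the limit and the
power formula. The bounds on $\tau_n$ follow from $1\le N_X\le C$ and
$c\le\sigma_n\le C$.

(ii) By \eqref{exp},
\[
\hat\psi+\hat N_U\beta^*=m_n+O_p(n^{-1/2})+o_p(|d|),\qquad
m_n=\beta N_X-\beta^*\hat N_X .
\]
We claim that $|m_n|\ge|d|/2$ whp. It suffices to consider subsequences along which
$\beta$ converges. If the limit is nonzero, then $m_n=dN_X$ whp by Lemma \ref{lem5}. If
$\beta^*=0$ for all $n$, then $m_n=dN_X$. If $\beta=0$ for all $n$, then
$m_n=d\hat N_X$. In the remaining case $\beta^*\ne0$ is fixed and $\beta\to0$, so
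$|m_n|\ge|\beta^*|-C|\beta|\ge|d|/2$ eventually. This proves the claim.

By \eqref{var}, $\hat\sigma=o_p(\sqrt n|d|)$. Hence $|T_{DF}|\to\infty$ in
probability.\qed

\subsection*{Proof of Theorem \ref{thm3}}
Whp, $\hat N=N_S$, so $N_U\in\{0,\dots,\hat N\}$. If $\hat N=0$, the test does not
reject. On $\{N_S\ge1\}$, Lemma \ref{lem6} with $d=0$ gives
$T_{\min}\le|\sqrt nP_3\xi/\sigma_n|+o_p(1)$. This event belongs to $\cG$, so
\eqref{clt} bounds the rejection probability by $\alpha+o(1)$.

Now take the setting of Theorem \ref{thm2}(i). If $\beta^*=0$, then
$T_{\min}=|T_{DF}|$ by definition. Otherwise
$\hat\psi+k\beta^*=(k-N_U)\beta^*+o_p(1)$. The minimum is then attained whp at $k=N_U$,
which equals $\hat N_U$ whp by Lemma \ref{lem5}.\qed

\subsection*{Proof of Theorem \ref{thm4}}
We use the $\chi^2$ calculation for a hidden direction, as in Diakonikolas, Kane and
Stewart (2017). Let $O$ be a random vector and $\zeta$ a scalar. Suppose that, given
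$O$, $\zeta$ has density $k_O$ with respect to $N(0,1)$, and put
$\kappa=\E\int(k_O-1)^2d\Phi$. Let $\mathbf G\sim N(0,I_p)$ be independent of
$(O,\zeta)$. For a unit vector $v$, let $Q_v$ be the law of $(O,\bZ)$ with
$\bZ=v\zeta+(I-vv^\top)\mathbf G$. Let $Q_0$ be the law of $(O,\mathbf G)$.

\begin{lemma}\label{lem7}
Let $v$ have entries $s^{-1/2}$ on a uniformly chosen set of size $s\le n$, and zero
elsewhere. If $p\ge n^3$ and $12n\kappa\le s\log p$, then the total variation distance
between $\E_vQ_v^{\otimes3n}$ and $Q_0^{\otimes3n}$ tends to zero.
\end{lemma}
\begin{proof}
We have $dQ_v/dQ_0=k_O(v^\top\bZ)$. Expand $k_O=1+\sum_{j\ge1}b_j(O)H_j$ in orthonormal
Hermite polynomials. Let $v'$ be an independent copy of $v$, and let $H$ be the size of
the overlap of the two supports. Then $v^\top v'=H/s\in[0,1]$, and Mehler's formula
gives
\[
\int\frac{dQ_v}{dQ_0}\frac{dQ_{v'}}{dQ_0}\,dQ_0
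=1+\sum_{j\ge1}\E b_j(O)^2\,(H/s)^j\le1+\kappa H/s .
\]
The hypergeometric variable $H$ is dominated in convex order by a binomial variable
with parameters $s$ and $s/p$ (Hoeffding, 1963, Theorem 4). So the $\chi^2$ divergence
of the mixture satisfies
\[
1+\chi^2\le\E e^{3n\kappa H/s}\le\E p^{H/4}\le\exp(s^2p^{-3/4})\le\exp(n^{-1/4}).
\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm4}.}
(i) Let $a^2=c_1s\log p/n$ with $c_1\le1/8$. Take independent variables: a random sign
$X$, standard normal $U$ and $\zeta_0$, and $\varepsilon\sim N(0,1-a^2)$. Put
\[
\zeta=aX+\zeta_0,\quad\varepsilon'=a\zeta_0+\varepsilon,\quad O=(X,U,\varepsilon'),\quad
W=X+U,\quad Y=\beta^*X+\varepsilon' .
\]
Under $Q_0$, model (a) holds with $\beta=\beta^*$, $g=0$ and regression error
$\varepsilon'$. Under $Q_v$,
\[
Y=(\beta^*-a^2)X+av^\top\bZ+\varepsilon,
\]
and $\varepsilon$ is independent of $(X,\bZ,U)$. So model (a) holds with
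$\beta=\beta^*-a^2$ and $\gamma_0=av$. Condition (C1) holds for large $K$.

To check (C3), note that under $Q_v$ we have $\bZ=aXv+\mathbf G'$, where $\mathbf G'$ is
standard normal and independent of $X$. The restriction
$\E(X-\bZ^\top\theta)^2\le2$ forces $\|\theta\|_2\le\sqrt2$, and so
$|av^\top\theta|\le1/2$. The function $M_{X-\bZ^\top\theta}$ has the factor
$\cosh\{(1-av^\top\theta)z\}$, which has a zero of modulus at most $\pi<r$. Under $Q_0$
the same holds with the factor $\cosh z$.

Given $O$, $\zeta\sim N\{a(X+\varepsilon'),1-a^2\}$. A normal integral gives
\[
1+\kappa=(1-a^4)^{-1/2}\,\E\exp\Big\{\frac{a^2(X+\varepsilon')^2}{1+a^2}\Big\}
\le\frac{e^{2a^2}}{\sqrt{(1-a^4)(1-4a^2)}}\le1+C_2a^2
\]
for an absolute constant $C_2$. Lemma \ref{lem7} applies if also $c_1\le1/(12C_2)$. The
power of a valid test, averaged over $v$, is then at most $\alpha+o(1)$.

(ii) Let $\zeta_1,\zeta_2$ be uniform on $[-1,1]$ and $U,\varepsilon$ standard normal,
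all independent. Put
\[
X=\zeta_1+\zeta_2,\qquad W=X+U,\qquad
Y=\beta^*\zeta_1+(\beta^*+1)\zeta_2+\varepsilon,\qquad O=(Y,W).
\]
With $\zeta=\zeta_2$, the law $Q_v$ follows \eqref{model} with $\beta=\beta^*$,
$\eta=\zeta_1$ and $f(\bZ)=g(\bZ)=v^\top\bZ$. With $\zeta=\zeta_1$, it follows
\eqref{model} with $\beta=\beta^*+1$, $\eta=\zeta_2$ and $f(\bZ)=-g(\bZ)=v^\top\bZ$. In
both cases model (b) holds, and (C1) holds for large $K$. Condition (C3) holds because
$M_\eta(z)=\sinh(z)/z$ vanishes at $\mathrm i\pi$.

The density of $O$, and its conditional density given either $\zeta_j$, are mixtures of
$N(m,I_2)$ densities with $\|m\|_2$ bounded in terms of $\beta^*$. By Bayes' formula,
$k_O\le C_3e^{C_3\|O\|_2}$ for some $C_3=C_3(\beta^*)$. Hence $\kappa$ is at most a finite
constant $\bar\kappa(\beta^*)\ge1$ for both choices of $\zeta$.

Put $C_1=12\bar\kappa$. Apply Lemma \ref{lem7} with support size
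$\lceil C_1n/\log p\rceil$, which is at most $\min(s,n)$ for large $n$. The null mixture
and the alternative mixture both approach the same law $Q_0^{\otimes3n}$ in total
variation. The average power of a valid test is therefore at most $\alpha+o(1)$.\qed

\end{document}
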